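# Average quantile regression: necessary and sufficient conditions for asymptotic normality and for its rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average quantile regression (AQR) describes a response by weighted averages of its conditional quantiles. Jiang, Jones, Yu and Wang (2025) gave a central limit theorem for its kernel estimator. This paper determines when that limit holds and how fast it is approached, without assuming a conditional density or a smooth weight. Under moment conditions and smoothness in the covariate, the limit holds exactly when the weight and the conditional quantile function have no common jump. For $0<a\le1$, the error of the normal approximation is $O\{(nh)^{-a/2}\}$ exactly when an explicit modulus of continuity of this pair has order $a$. The main tool is a two-sided finite-sample Berry–Esseen inequality with absolute constants, valid for all bounded monotone weights and for non-identically distributed responses. The limit theorem extends to single-index models of growing dimension.

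## 1 Introduction

Many regression problems in finance and the environmental sciences concern a tail of the response, about which the conditional mean says little. Expected shortfall (ES) regression and extremile regression (Daouia et al., 2022) describe a tail by averaging conditional quantiles. Jiang et al. (2025) placed these models in one family, AQR, whose members are spectral risk measures up to sign (Acerbi, 2002).

Without covariates, the AQR estimator is an $L$-statistic. The absence of common jumps is then a classical condition for normality (Stigler, 1974), and a common jump can produce a non-normal limit (Stigler, 1973). Mason and Shorack (1992) gave necessary and sufficient conditions for regularly varying weights. Krätschmer et al. (2015) and Zwingmann and Holzmann (2016) treated risk measures under weak regularity. With covariates, conditional $L$-functionals go back to Owen (1987) and Härdle et al. (1988). Normal limits for conditional ES and extremiles were obtained by Kato (2012), Olma (2021) and Daouia et al. (2022).

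Less is known about the accuracy of these limits. Berry–Esseen bounds for $L$-statistics have relied on a smooth weight (Helmers, 1977; van Zwet, 1984; Chen and Shao, 2007) or a smooth quantile function (Bjerve, 1977; Gribkova and Helmers, 2014). General bounds for nonlinear statistics are also available (Friedrich, 1989; Chen and Shao, 2007; Jing et al., 2026), but they do not identify which weights and distributions give which rate. Our work supplies this characterization for AQR. It plays the role that the criterion of Ibragimov (1966) plays for sums.

### 1.1 Average quantile regression and its kernel estimator

Fix a level $\tau$, write $J=J_\tau$ for the weight, and put $G(u)=\int_0^uJ(s)\,ds$. For a distribution function $F$ with finite mean and quantile function $Q$, let

$$\xi(F)=\int_0^1Q(s)J(s)\,ds=\int_0^\infty[1-G\{F(y)\}]\,dy-\int_{-\infty}^0G\{F(y)\}\,dy.\tag{1.1}$$

The AQR at $x$ is $\xi=\xi(F)$ with $F=F(\cdot|x)$. Given i.i.d. pairs $(Y_i,X_i)$, it is estimated by $\hat\xi=\xi(\hat F)$, where

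$$\hat F(y)=\sum_{i=1}^nw_iI(Y_i\le y),\qquad w_i=\frac{K\{(X_i-x)/h\}}{\sum_jK\{(X_j-x)/h\}}.\tag{1.2}$$

If the denominator vanishes, $\hat\xi$ is defined arbitrarily. Put $N=nh$, $\nu_0=\int K^2$ and $\nu_2=\int t^2K(t)\,dt$. Let $f$ be the density of $X$, and let $F',F''$ be the derivatives of $F(y|x)$ in $x$. Theorem 3.1 of Jiang et al. (2025) asserts that, for $h=n^{-c_1}$ with $c_1\in(1/9,1/5]$,

$$\sqrt N\{\hat\xi-\xi-\tfrac12\nu_2h^2B_x\}\xrightarrow{L}\mathrm N(0,\Sigma_x),\tag{1.3}$$

where

$$B_x=-\int J\{F(y)\}\{F''(y)+2F'(y)f'(x)/f(x)\}\,dy,$$

$$\Sigma_x=\frac{\nu_0}{f(x)}\iint J\{F(y)\}J\{F(z)\}\{F(y\wedge z)-F(y)F(z)\}\,dy\,dz.$$

They assume a finite first moment, two derivatives in $x$, and a conditional density bounded away from zero on the whole line. No density meets the last requirement, so we read it as a lower bound on bounded sets. A first moment does not make $\Sigma_x$ finite, and two derivatives do not suffice over their whole bandwidth range (Section 4.2). Some assumptions must therefore be added to theirs.

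### 1.2 Nonparametric inference by AQR

We improve (1.3) in four ways.

1. Theorem 3.1 replaces the density assumption by a necessary and sufficient condition, and allows arbitrary undersmoothing.
2. Theorem 3.2, the main result, bounds the error in (1.3) from above and below. It gives a necessary and sufficient condition for each rate $N^{-a/2}$, $0<a\le1$. In the regular case the error is $O(N^{-1/2}+N^{1/2}h^4)$, so that (1.3) holds for all $c_1\in(1/9,1)$.
3. Theorem 2.1 is a finite-sample bound that needs no smoothness of any kind. Its constants are absolute, so the level, the distributions and the sample weights may all vary with $n$.
4. Theorem 3.3 extends the single-index version of (1.3) to a growing dimension $p$. The index may be any sufficiently accurate estimator computed from the same data.

### 1.3 The structure of the paper

Section 2 develops the finite-sample theory, and Section 3 applies it to the kernel and single-index estimators. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

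## 2 Normal approximation of AQR in finite samples

### 2.1 Basic bounds

We use the following condition on the weight.

**C1.** $J$ is non-negative, bounded and non-increasing on $(0,1)$, and $\int_0^1J=1$.

**Remark 2.1.** This covers every weight admitted by Jiang et al. (2025) for $\tau\le1/2$. The case $\tau>1/2$ follows on replacing $Y$ by $-Y$. At a jump we define $J$ as the average of its one-sided limits. We also put $J(s)=J(0+)$ for $s\le0$ and $J(s)=J(1-)$ for $s\ge1$. These conventions do not affect $\xi$.

In this section $Y_1,\dots,Y_n$ are independent, with arbitrary distribution functions $F_i$ having finite means. The $w_i\ge0$ are constants that sum to one, and $\hat F=\sum_iw_iI(Y_i\le\cdot)$. The reference $F$ is any distribution function with finite mean. Define

$$\psi(z)=\int J\{F(y)\}\{F(y)-I(z\le y)\}\,dy,\qquad D(s,u)=\int_s^u\{J(s)-J(t)\}\,dt\ \ge0.$$

The function $\psi$ is non-decreasing and Lipschitz. Formula (1.1) gives the usual expansion (Serfling, 1980, Chapter 8)

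$$\xi(\hat F)-\xi(F)=\sum_iw_i\psi(Y_i)+R,\qquad R=\int D\{F(y),\hat F(y)\}\,dy\ \ge0.\tag{2.1}$$

Let $\mu=\sum_iw_iE\psi(Y_i)$ and $\sigma^2=\sum_iw_i^2\operatorname{Var}\psi(Y_i)$. The choice $F=\sum_iw_iF_i$ gives $\mu=0$. Put

$$\zeta_i=\frac{w_i\{\psi(Y_i)-E\psi(Y_i)\}}\sigma,\qquad W=\sum_i\zeta_i,\qquad\Delta=\frac R\sigma,$$

so that $T=\{\xi(\hat F)-\xi(F)-\mu\}/\sigma=W+\Delta$. The quantities of interest are

$$d(T)=\sup_z|P(T\le z)-\Phi(z)|,\qquad L=\sum_iE(\zeta_i^2\wedge|\zeta_i|^3),\qquad\kappa=E(\Delta\wedge1).$$

The roughness of $J$ is measured by

$$\omega(s,\varepsilon)=J(s-\varepsilon)-J(s+\varepsilon),\qquad\lambda(s)=\sup_{t\ne s}\frac{|J(t)-J(s)|}{|t-s|}.$$

For a Borel set $\mathcal A\subset\mathbb R$, define

$$\Omega(\varepsilon)=\int_{\mathcal A}\omega\{F(y),\varepsilon\}\,dy,\qquad\Omega^*(\varepsilon)=\sup_{k\ge1}\frac{\Omega(k\varepsilon)}k.\tag{2.2}$$

Finally, let $r^2(y)=E\{\hat F(y)-F(y)\}^2$. We use the convention $0\cdot\infty=0$.

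**Theorem 2.1.** *Let C1 hold and $0<\sigma<\infty$. There are absolute constants $c,C>0$ for which the following statements hold.*

*(i) With the terms in $\kappa$ read as zero when $\kappa=0$,*

$$\frac{c\,\kappa}{\sqrt{\log(e/\kappa)}}\ \le\ d(T)+L\ \le\ C\Big\{L+\kappa\sqrt{\log(e/\kappa)}\Big\}.$$

*(ii) For every $\mathcal A$ and every $\varepsilon\ge\max_iw_i+\sup_{y\in\mathcal A}r(y)$,*

$$d(T)\le CL+\frac C\sigma\Big[\varepsilon\,\Omega^*(\varepsilon)+\int_{\mathcal A^c}\lambda\{F(y)\}\,r^2(y)\,dy\Big].$$

*(iii) Along any sequence of such problems with $\max_iE\zeta_i^2\to0$, we have $d(T)\to0$ if and only if $L\to0$ and $\kappa\to0$.*

**Remark 2.2.** For a general statistic, moments of the remainder do not give a bound of this strength. Shorack (2000, Lemma 11.1.3) stated a bound in terms of $E|\Delta|+E|W\Delta|$, and Chen and Shao (2007) refuted it. They showed that an extra leave-one-out term cannot be dropped. Our proof follows their randomized concentration inequality. The new step is that the leave-one-out term reduces to a covariance when $\Delta$ is the sum of a non-decreasing and a non-increasing function of the data. The AQR remainder always has this form.

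### 2.2 Two special cases

(1) *Lipschitz weights.* Let the $Y_i$ be i.i.d. from $F$, let $w_i=1/n$, and let $J$ have Lipschitz constant $\ell$. Part (ii) with $\mathcal A=\emptyset$ gives

$$d(T)\le CL+\frac{C\ell\,E|Y_1-Y_2|}{\{n\operatorname{Var}\psi(Y_1)\}^{1/2}}.$$

Theorem 3.3 of Chen and Shao (2007) has $(EY_1^2)^{1/2}$ in place of $E|Y_1-Y_2|$. For monotone weights their second moment condition on $Y$ is thus unnecessary.

(2) *The logarithm in the upper bound is needed.* Take i.i.d. observations from $F$ with $P(Y=0)=1/4$ and $P(Y=1)=3/4$, equal $w_i$, and the ES weight at $\tau=1/4+t\sqrt{3/(16n)}$. Then $T=\max(W,-t)$. As $n\to\infty$, we have $L\to0$, $d(T)\to\Phi(-t)$ and $\kappa\to E\{(\mathcal N-t)_+\wedge1\}$, where $\mathcal N$ is standard normal. For large $t$ the last limit is asymptotic to $\Phi(-t)/t$. Hence $d(T)$ has the order $\kappa\sqrt{\log(e/\kappa)}$.

## 3 Estimation of AQR

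### 3.1 Standard estimation method

We return to (1.2), with $F=F(\cdot|x)$, $h\to0$ and $N\to\infty$. We assume $\Sigma_x>0$. From now on, constants may depend on the model but not on $n$. Let $\mathcal U$ be a neighbourhood of $x$ if $K$ has compact support, and let $\mathcal U=\mathbb R$ otherwise.

**C2.** $K$ is a bounded even probability density with $\int t^4K(t)\,dt<\infty$. The density $f$ is bounded on $\mathcal U$, and is positive and differentiable at $x$.

**C3.** $F$ has a finite mean. There are $F',F''\in L^1(\mathbb R)$ such that

$$\gamma(u)=\int\big|F(y|u)-F(y)-(u-x)F'(y)-\tfrac12(u-x)^2F''(y)\big|\,dy$$

is at most $C(u-x)^2$ on $\mathcal U$, and is $o\{(u-x)^2\}$ as $u\to x$.

**Remark 3.1.** Condition C3 is an integrated form of twice differentiability in the covariate, and it ensures that $B_x$ exists. It imposes no smoothness in $y$, so the response may have atoms and gaps in its support.

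We say that $J$ and $Q$ have a *common jump* if $J$ jumps at some $s\in(0,1)$ for which $\{y:F(y)=s\}$ has positive length.

**Theorem 3.1.** *Let C1–C3 hold and $nh^5=O(1)$.*

*(i) Suppose that $\psi(Y)^2$ is uniformly integrable under the laws $F(\cdot|u)$, $u\in\mathcal U$. Suppose also that either $Y^2$ is uniformly integrable under these laws, or $J$ is Lipschitz near $1$. Then the left side of (1.3) converges to a centred normal law if and only if $J$ and $Q$ have no common jump. In that case (1.3) holds.*

*(ii) Suppose that there is no common jump, and drop the moment assumptions of (i). If $\sqrt N(\hat\xi-a_n)$ is tight for some constants $a_n$, then $\Sigma_x<\infty$.*

### 3.2 The rate of the normal approximation

Fix $\eta\in(0,1/2)$, and define $\Omega$ and $\Omega^*$ by (2.2) with the bounded set $\mathcal A=\{y:\eta\le F(y)\le1-\eta\}$. Let

$$m(u)=E\{\psi(Y)|X=u\},\qquad v(u)=\operatorname{Var}\{\psi(Y)|X=u\}.$$

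Then $m(x)=0$, and Hoeffding's covariance identity gives $\Sigma_x=\nu_0v(x)/f(x)$. For the rate we need one more condition.

**C4.** (i) $E\{|\psi(Y)|^3|X=u\}$ is bounded on $\mathcal U$. On $\mathcal U$, the functions $f$ and $vf$ differ from affine functions by at most $C(u-x)^2$, and $mf$ differs from a cubic polynomial by at most $C(u-x)^4$.

(ii) There is a function $b_0$, bounded on $\mathcal A$, such that for all $y$ and all $u\in\mathcal U$,

$$|F'(y)|\le b_0(y),\qquad|F(y|u)-F(y)-(u-x)F'(y)|\le b_0(y)(u-x)^2,$$

$$\int_{\mathcal A^c}\lambda\{F(y)\}\big[F(y|u)\{1-F(y|u)\}+b_0^2(y)\big]\,dy\le C.$$

**Remark 3.2.** Part (i) concerns only the kernel regression of $\psi(Y)$ on $X$. For part (ii), suppose that $J$ is Lipschitz near $0$ and $1$. This holds for ES, generalized ES, the exponential and truncated Cauchy weights, and generalized extremiles with exponent at least one. For small $\eta$, the integral condition then follows from a bounded conditional first moment and $b_0\in L^2$.

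For such weights and a compactly supported $K$, conditions C3 and C4 hold, for example, when $Y=g(X)+\epsilon$ with $g$ and $f$ smooth. Here $\epsilon$ is independent of $X$, and is normal or has a smooth compactly supported density.

Put

$$T_n=\sqrt{N/\Sigma_x}\,\{\hat\xi-\xi-\tfrac12\nu_2h^2B_x\},\qquad d_n=d(T_n),\qquad\varepsilon_n=N^{-1/2}+h^2.$$

**Theorem 3.2.** *Let C1–C4 hold. For all large $n$, the following statements hold.*

*(i) $d_n\le C\sqrt N\,\varepsilon_n\{\varepsilon_n+\Omega^*(\varepsilon_n)\}$.*

*(ii) If $nh^5=O(1)$, then*

$$c\,\Omega(N^{-1/2})\ \le\ d_n+N^{-1/2}\ \le\ C\{\Omega^*(N^{-1/2})+N^{-1/2}\}.$$

*(iii) Let $h=n^{-c_1}$ with $1/5\le c_1<1$, and let $0<a\le1$. Then*

$$d_n=O\{(nh)^{-a/2}\}\quad\Longleftrightarrow\quad\Omega(\varepsilon)=O(\varepsilon^a)\ \text{ as }\varepsilon\downarrow0.$$

**Remark 3.3.** Suppose that the conditional density is at least $c$ on $\mathcal A$. Then

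$$\Omega(\varepsilon)\le c^{-1}\int_0^1\omega(s,\varepsilon)\,ds\le2J(0)\varepsilon/c$$

for every $J$. We also have $\Omega(\varepsilon)=O(\varepsilon)$ for every $F$ when $J$ is Lipschitz. In either case, part (i) gives

$$d_n\le C\{(nh)^{-1/2}+(nh^9)^{1/2}\}.\tag{3.1}$$

Thus (1.3) holds for all $c_1\in(1/9,1)$, and its error is $O(n^{-2/5})$ at $c_1=1/5$. The enlarged range includes the undersmoothing bandwidths, for which the bias term can be omitted.

### 3.3 AQR for distributed systems with large $n$ and $p$

Now let $X\in\mathbb R^p$, where $p=p_n$ may grow. We assume the single-index model of Chiang and Huang (2012), in which $Y$ and $X$ are conditionally independent given $Z=(X-x)^\top\beta_0$. Write $\hat\xi(\beta)$ for the estimator with $X_i-x$ in (1.2) replaced by $(X_i-x)^\top\beta$. Put $\tilde X=(1,X^\top)^\top$.

**C5.** (i) The law of $(Y,Z)$ does not depend on $n$, and satisfies C2 and C3 at $Z=0$. Moreover, $E(Y^2|Z=u)$ is bounded on $\mathcal U$.

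(ii) Uniformly in $n$ and $u\in\mathcal U$,

$$\|\tilde X\|\le C\sqrt p,\qquad\|E(\tilde X\tilde X^\top|Z=u)\|_{\rm op}\le C,\qquad\|E(\tilde X|Z=u)-E(\tilde X|Z=0)\|\le C|u|.$$

(iii) $K$ is twice differentiable. The function $K^*(t)=\sup_{|s-t|\le1}\{|K'(s)|+|K''(s)|\}$ is bounded, and $\int|t|K^*(t)\,dt<\infty$.

**Theorem 3.3.** *Let C1 and C5 hold. Let $\hat\beta$ be any estimator, possibly computed from the same sample, such that*

$$\|\hat\beta-\beta_0\|+|x^\top(\hat\beta-\beta_0)|=O_p(\rho_n),\qquad\sqrt p\,\rho_n/h\to0.$$

*Then*

$$\hat\xi(\hat\beta)-\hat\xi(\beta_0)=O_p\Big(\rho_n+\frac{\sqrt p\,\rho_n}{h\sqrt N}+\frac{\rho_n^2}{h^2}\Big).$$

*In particular, if $\rho_n=o\{\min(N^{-1/2},\,hp^{-1/2},\,hN^{-1/4})\}$, then $\hat\xi(\hat\beta)$ satisfies (1.3) if and only if $\hat\xi(\beta_0)$ does.*

**Remark 3.4.** Theorems 3.1 and 3.2 apply directly to $\hat\xi(\beta_0)$. For $\rho_n=\sqrt{p/n}$, the last requirement of Theorem 3.3 becomes $ph\to0$ and $p^2=o(nh^3)$. When $nh^5\ge c$, it reduces to $ph\to0$.

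Theorem 3.3 of Jiang et al. (2025) is a fixed-$p$ statement for $c_1\in(1/8,1/5)$, and it uses repeated distributed Newton steps. For fixed $p$, any root-$n$ index estimator now gives (1.3) for $c_1\in(1/9,1/3)$ in the setting of Remark 3.3. If $nh^5\ge c$, no Newton step is needed once a single machine holds $n_1\gg nh$ observations and supplies a root-$n_1$ estimator.

## 4 Examples

### 4.1 Exact rates slower than $N^{-1/2}$

Let C1–C4 hold and $nh^5=O(1)$.

(1) Take the ES weight with $\eta<\tau\le1/2$. Suppose that $|F(y)-\tau|\asymp|y-Q(\tau)|^k$ near $Q(\tau)$, where $k>1$. Then $\Omega(\varepsilon)\asymp\varepsilon^{1/k}$, and Theorem 3.2(ii) gives $d_n\asymp N^{-1/(2k)}$. For a density with a double zero and $h\asymp n^{-1/5}$, the error has exact order $n^{-2/15}$, compared with $O(n^{-2/5})$ in (3.1). Zwingmann and Holzmann (2016) observed slow convergence in simulations for such a density, without covariates.

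(2) Let $\pi$ be the middle-thirds Cantor measure, rescaled to a compact subinterval of $(\eta,1-\eta)$. Take $Y$ independent of $X$, with $Q(s)=s+\pi([0,s])$, and take $J(s)\propto\pi((s,1])$. Then

$$\Omega(\varepsilon)\asymp\int\pi([s-\varepsilon,s+\varepsilon])\,dQ(s)\asymp\varepsilon^a,\qquad a=\log2/\log3.$$

Hence $d_n\asymp N^{-a/2}$, although $J$ is continuous and $Y$ has a bounded density.

### 4.2 Sharpness of the other conditions

In (1)–(3), take $J\equiv1$ and $x=0$, and let $X$ and the kernel be uniform on $[-1,1]$. Throughout, $\epsilon$ is standard normal and independent of $X$.

(1) If $Y$ is a random sign independent of $X$, then $P(\hat\xi=0)\ge cN^{-1/2}$. So the first term of (3.1) is needed.

(2) If $Y=X^4+\epsilon$, then $B_x=0$ and $T_n$ is shifted by an amount of order $\sqrt Nh^4$. So the second term of (3.1) is needed, and (1.3) fails for $c_1\le1/9$.

(3) If $Y=|X|^{5/2}+\epsilon$, then $F(y|u)$ is twice continuously differentiable in $u$, but the shift has order $\sqrt Nh^{5/2}$. So (1.3) fails for $c_1\le1/6$, and the wider range requires extra smoothness such as C4(i).

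(4) Let $X$ be uniform on $[-1,1]^p$, let $Y=X^\top\beta+\epsilon$, and let $x=(0,\frac12,\dots,\frac12)^\top$. Compare $\beta=e_1$ with $\beta=\cos(n^{-1/2})e_1+\sin(n^{-1/2})x/\|x\|$. The two samples have Kullback–Leibler divergence at most $1/6$, while the two values of $\xi$ differ by an amount of order $\sqrt{p/n}$. If $ph\to\infty$, no estimator has error $O_p(N^{-1/2})$ under both laws. So the order $1/h$ of the dimension in Remark 3.4 cannot be increased.

## 5 Conclusion

The normal approximation of AQR is governed by how the variation of the weight overlaps that of the conditional quantile function. Common jumps decide whether the limit holds, and the modulus $\Omega$ decides its rate.

Three limitations remain. The two sides of Theorem 2.1(i) differ by a logarithmic factor, and this factor cannot be removed from the upper bound. The lower bound in Theorem 3.2 is proved only for $nh^5=O(1)$. Finally, Theorem 3.3 takes the accuracy of the index as given, and we do not construct an index estimator for general designs of growing dimension.

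## Appendix: Proofs

Let $\zeta_i$ be independent and centred with $\sum_iE\zeta_i^2=1$, and define $W$ and $L$ as in Section 2. We use three published facts.

* **(F1)** $d(W)\le4.1L$ (Chen and Shao, 2001).
* **(F2)** $|Eg(W)-Eg(\mathcal N)|\le\sum_iE|\zeta_i|^3$ for every 1-Lipschitz $g$ (Goldstein, 2010).
* **(F3)** Two bounded coordinatewise non-decreasing functions of independent real variables have non-negative covariance (Esary et al., 1967).

Throughout, $V(y)=\hat F(y)-F(y)$.

### A.1 Two lemmas

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent, and let each $\zeta_i$ be a non-decreasing function of $Y_i$, normalized as above. Let $\Delta=\Delta_1+\Delta_2$, where $\Delta_1\ge0$ is coordinatewise non-decreasing in $(Y_1,\dots,Y_n)$ and $\Delta_2\ge0$ is coordinatewise non-increasing. Put $\bar\zeta_i=(-1)\vee(\zeta_i\wedge1)$ and $\bar W=\sum_i(\bar\zeta_i-E\bar\zeta_i)$. Then*

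$$\sup_zP(|W-z|\le\Delta)\le17L+E\{(1+8|\bar W|)(\Delta\wedge1)\}.$$

*Proof.* We may assume $L\le1/8$. Truncation does not increase a variance, and

$$\operatorname{Var}\bar\zeta_i\ge E\zeta_i^2-2E\{\zeta_i^2I(|\zeta_i|>1)\}.$$

Hence

$$1-2L\le E\bar W^2\le1,\qquad\sum_iE|\bar\zeta_i|^3\le L.\tag{A.1}$$

Put $\bar\Delta_j=\Delta_j\wedge1$ and $\bar\Delta=\bar\Delta_1+\bar\Delta_2\le2(\Delta\wedge1)$. Outside an event of probability at most $L+E(\Delta\wedge1)$, we have $\Delta=\bar\Delta$ and $W=\bar W+\sum_iE\bar\zeta_i$. It is therefore enough to show, for every $z$, that $\mathcal E=\{|\bar W-z|\le\bar\Delta\}$ satisfies

$$P(\mathcal E)\le16L+4E(|\bar W|\bar\Delta).$$

A superscript $(i)$ means that $Y_i$ is replaced by an independent copy. Put $\delta_i=\bar\zeta_i-\bar\zeta_i^{(i)}$. Exchanging $Y_i$ with its copy shows that, for every bounded function $g$ of the sample,

$$E(\bar Wg)=\tfrac12\sum_iE\{\delta_i(g-g^{(i)})\}.\tag{A.2}$$

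Let $\chi_a(t)=(-a)\vee(t\wedge a)$, and take $g=\chi_{\bar\Delta+b}(\bar W-z)$ with $b=4L$. The function $\chi_a(t)$ is non-decreasing in $t$ and 1-Lipschitz in $a$. Therefore

$$\delta_i(g-g^{(i)})\ge I(\mathcal E)\,|\delta_i|(|\delta_i|\wedge b)-|\delta_i|\,|\bar\Delta-\bar\Delta^{(i)}|.$$

By monotonicity, the three differences $\delta_i$, $\bar\Delta_1-\bar\Delta_1^{(i)}$ and $\bar\Delta_2^{(i)}-\bar\Delta_2$ are all non-negative or all non-positive. A second use of (A.2) thus gives

$$\tfrac12\sum_iE\{|\delta_i|\,|\bar\Delta-\bar\Delta^{(i)}|\}\le E\{\bar W(\bar\Delta_1-\bar\Delta_2)\}\le E(|\bar W|\bar\Delta).$$

Put $H=\frac12\sum_i|\delta_i|(|\delta_i|\wedge b)$. Since $|g|\le\bar\Delta+b$, we obtain

$$E\{I(\mathcal E)H\}\le b+2E(|\bar W|\bar\Delta).$$

Now $t(t\wedge b)\ge t^2-t^3/(4b)$ for $t\ge0$, and $\sum_iE|\delta_i|^3\le8L$. With (A.1), this gives $EH\ge1-2L-L/b\ge1/2$. The terms of $H$ are independent, so $\operatorname{Var}H\le b^2/2$. Hence $E\{I(\mathcal E)H\}\ge P(\mathcal E)/2-b$, and the claim follows. ∎

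**Lemma A.2.** *Let $\varphi_t(y)=y\wedge t-0\wedge t$. For independent pairs $(a_i,Y_i)$,*

$$E\sup_t\Big|\sum_i\big[a_i\varphi_t(Y_i)-E\{a_i\varphi_t(Y_i)\}\big]\Big|^2\le16\sum_iE(a_i^2Y_i^2).$$

*Proof.* Symmetrization with random signs $s_i$ costs a factor $4$. We can write $\varphi_t(y)=y\,c_t(y)$, where $c_t$ is non-increasing with values in $[0,1]$. Condition on the data and order the terms by increasing $Y_i$. By summation by parts, the supremum is at most the largest absolute partial sum of the $s_ia_iY_i$. Doob's inequality gives the second factor $4$. ∎

We also record an elementary bound. Let $q$ be non-increasing with values in $[0,J(0)]$, let $g$ be integrable, and let $\mathcal I$ be an interval. Writing $q(y)=\int_0^{J(0)}I\{q(y)>t\}\,dt$ shows that

$$\Big|\int_{\mathcal I}qg\Big|\le J(0)\sup_{\mathcal I'\subset\mathcal I}\Big|\int_{\mathcal I'}g\Big|,\tag{A.3}$$

where the supremum is over subintervals.

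### A.2 Proof of Theorem 2.1

We may assume $L\le1/8$ in the upper bounds. Split $R$ as

$$R=\int D(F,\hat F\wedge F)\,dy+\int D(F,\hat F\vee F)\,dy.$$

The function $D(s,u)$ does not decrease as $u$ moves away from $s$, and increasing any $Y_i$ lowers $\hat F$. So the first term is coordinatewise non-decreasing and the second is non-increasing. Moreover,

$$P(W\le z)-P(T\le z)=P(W\le z<W+\Delta).\tag{A.4}$$

Lemma A.1 and (F1) therefore give

$$d(T)\le22L+8E\{(1+|\bar W|)(\Delta\wedge1)\}.\tag{A.5}$$

*Part (i).* Let $\kappa>0$ and $t=\sqrt{2\log(1/\kappa)}$. By (A.1) and (F2),

$$E\{|\bar W|(\Delta\wedge1)\}\le t\kappa+E(|\bar W|-t)_+\le t\kappa+E(|\mathcal N|-t)_++CL\le(t+1)\kappa+CL.$$

This proves the upper bound. For the lower bound, integrate (A.4) over $z\in[-t,t+1]$. For any pair $W$, $\Delta\ge0$ and any $t>0$, this gives

$$E\{(\Delta\wedge1)I(|W|\le t)\}\le(2t+1)\{d(W+\Delta)+d(W)\}.\tag{A.6}$$

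Now take $t=\sqrt{2\log(2/\kappa)}$. Then $P(|W|>t)\le\kappa/2+2d(W)$, so $\kappa/2\le(2t+3)\{d(T)+4.1L\}$.

*Part (ii).* By (A.5), it suffices to bound

$$\int E\big[(1+|\bar W|)\,D\{F(y),\hat F(y)\}\big]\,dy.$$

For $y\notin\mathcal A$, use $D\le\lambda\{F(y)\}V^2(y)$. Write $\bar W=\sum_ia_i$ and $V(y)-EV(y)=\sum_ib_i$, where the pairs $(a_i,b_i)$ are independent and centred and $|a_i|\le2$. Then

$$E\Big\{\bar W^2\Big(\sum_ib_i\Big)^2\Big\}\le\sum_iE(a_i^2b_i^2)+\sum_iEa_i^2\sum_jEb_j^2+2\Big(\sum_i|Ea_ib_i|\Big)^2\le7\operatorname{Var}V(y).$$

It follows that $E\{(1+|\bar W|)V^2(y)\}\le Cr^2(y)$.

For $y\in\mathcal A$, the absolute mean of $V(y)$, its standard deviation and its centred summands are all bounded by $\varepsilon$. Bernstein's inequality gives $P\{|V(y)|\ge t\varepsilon\}\le Ce^{-ct}$. Also,

$$D\{F(y),\hat F(y)\}\le\sum_{k\ge1}k\varepsilon\,\omega\{F(y),k\varepsilon\}\,I\{|V(y)|\ge(k-1)\varepsilon\}.$$

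By the Cauchy–Schwarz inequality, the integral over $\mathcal A$ is at most

$$C\varepsilon\sum_{k\ge1}ke^{-ck/2}\,\Omega(k\varepsilon)\le C\varepsilon\,\Omega^*(\varepsilon).$$

*Part (iii).* Sufficiency follows from (i). Conversely, let $d(T)\to0$. Then $(W,\Delta)$ is tight. Let $(W_*,\Delta_*)$ be any subsequential limit in law. Since $EW^2=1$, we have $EW_*=0$. Since $W_*+\Delta_*$ is standard normal, $E\Delta_*=0$. As $\Delta_*\ge0$, this forces $\Delta_*=0$.

Thus $\kappa\to0$ and $W\xrightarrow{L}\mathcal N$. Feller's theorem now gives the Lindeberg condition, which is equivalent to $L\to0$. ∎

### A.3 Proof of Theorem 3.1

Write $Z_i=X_i-x$, $K_i=K(Z_i/h)$, $S=\sum_iK_i$, $F_i=F(\cdot|X_i)$ and $\bar F=\sum_iw_iF_i$. A subscript $X$ denotes conditioning on the covariates.

*Step 1: the design.* For $j=0,1,2$,

$$E(K_iZ_i^j)=h^{j+1}\int t^jK(t)f(x+ht)\,dt,\qquad\operatorname{Var}(K_iZ_i^j)=O(h^{2j+1}).$$

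Hence $S/N\to f(x)$ and $N\sum_iw_i^2\to\nu_0/f(x)$ in probability, and $\max_iw_i=O_p(N^{-1})$. Because $h^2=O(N^{-1/2})$, we also have

$$\sum_iw_iZ_i=\nu_2h^2\frac{f'(x)}{f(x)}+o_p(N^{-1/2}),\qquad\sum_iw_iZ_i^2=\nu_2h^2+o_p(N^{-1/2}).$$

By dominated convergence, $\sum_iw_i\gamma(X_i)=o_p(h^2)$. With $b=\frac12\nu_2\{F''+2F'f'(x)/f(x)\}$, it follows that

$$\|\bar F-F-h^2b\|_1=o_p(N^{-1/2}).\tag{A.7}$$

We next show that

$$\sqrt N\int V^2\,dy=o_p(1).\tag{A.8}$$

By C3, $E(|Y|\mid X=u)\le C\{1+(u-x)^2\}$ on $\mathcal U$. So

$$E_X\int(\hat F-\bar F)^2\le\sum_iw_i^2E_X|Y_i|=O_p(N^{-1}).$$

The function $t^2\wedge|t|$ is 2-Lipschitz, and $|\bar F-F|\le1$. Hence (A.7) and dominated convergence give

$$\int(\bar F-F)^2\le h^2\int|b|\,(h^2|b|\wedge1)+o_p(N^{-1/2})=o_p(N^{-1/2}).$$

This proves (A.8).

*Step 2: the linear term.* By (A.7),

$$\mu=-\int J(F)(\bar F-F)=\tfrac12\nu_2h^2B_x+o_p(N^{-1/2}).$$

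Under the assumptions of (i), $v$ is bounded on $\mathcal U$ and continuous at $x$, so $N\sigma^2\to\Sigma_x$ in probability. Uniform integrability and $\max_iw_i=O_p(N^{-1})$ give the conditional Lindeberg condition. Therefore

$$\sqrt N\Big\{\sum_iw_i\psi(Y_i)-\tfrac12\nu_2h^2B_x\Big\}\xrightarrow{L}\mathrm N(0,\Sigma_x).\tag{A.9}$$

The same conditional central limit theorem applies to $\sum_iw_ig(Y_i)$ for every bounded continuous $g$, with no moment assumption.

*Step 3: sufficiency in (i).* By (2.1), we must show that $\sqrt NR=o_p(1)$.

Consider first $\mathcal I=(y_0,\infty)$. We have $D(F,\hat F)\le\{J(F)-J(\hat F)\}V$, so (A.3) gives

$$\int_{\mathcal I}D(F,\hat F)\le2J(0)\sup_{\mathcal I'\subset\mathcal I}\Big|\int_{\mathcal I'}(\hat F-\bar F)\Big|+2J(0)\int_{\mathcal I}|\bar F-F|.$$

For $t\ge0$, we have $\int_{y_0}^{y_0+t}I(Y_i>y)\,dy=\varphi_t\{(Y_i-y_0)_+\}$. By Lemma A.2, the supremum therefore has conditional second moment at most $C\sum_iw_i^2E_X(Y_i-y_0)_+^2$. By (A.7),

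$$\sqrt N\int_{\mathcal I}|\bar F-F|\le C\int_{\mathcal I}|b|+o_p(1).$$

If $Y_+^2$ is uniformly integrable, then $\sqrt N\int_{\mathcal I}D$ tends to zero in probability as $n\to\infty$ and then $y_0\to\infty$. If instead $J$ is Lipschitz near $1$, then $D\le CV^2$ on $\mathcal I$ for large $y_0$, and (A.8) applies.

The first argument also handles $(-\infty,-y_0)$. Indeed, the slope of $\psi$ tends to $J(0)\ge1$ at $-\infty$, so $Y_-^2$ is uniformly integrable.

On $[-y_0,y_0]$, use $D\le|V|\,\omega(F,\varepsilon)+J(0)V^2/\varepsilon$ for a fixed $\varepsilon>0$. The second term is negligible by (A.8). For the first, use (A.7) and $E_X|\hat F(y)-\bar F(y)|\le(\sum_iw_i^2)^{1/2}$. These give

$$\sqrt N\int_{-y_0}^{y_0}|V|\,\omega(F,\varepsilon)\le O_p(1)\int_{-y_0}^{y_0}(1+|b|)\,\omega(F,\varepsilon)+o_p(1),$$

where the $O_p(1)$ bound is uniform in $\varepsilon$. With no common jump, $\omega\{F(y),\varepsilon\}\to0$ for almost every $y$ as $\varepsilon\downarrow0$. Dominated convergence completes this step.

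*Step 4: necessity in (i).* Let $J$ have a jump of size $j>0$ at $s$, and let $F=s$ on an interval $\mathcal I$ of positive length. Then $D(s,u)\ge j|u-s|/2$, so $R\ge(j/2)|\int_{\mathcal I}V|$.

Up to a constant, $\int_{\mathcal I}V$ equals $\sum_iw_ig(Y_i)$ with $g(z)=\int_{\mathcal I}I(z\le y)\,dy$. This $g$ is bounded and continuous, with variance $|\mathcal I|^2s(1-s)>0$ under $F$. By Step 2, $\sqrt NR$ does not tend to zero in probability.

On the other hand, suppose that the left side of (1.3) had a centred normal limit. By (A.9), every subsequential limit of $\sqrt NR\ge0$ would have mean zero, as in the proof of Theorem 2.1(iii). This is a contradiction.

*Step 5: part (ii).* Let $J_k(s)=\inf_t\{J(s+t)+k|t|\}$. This function is $k$-Lipschitz and non-increasing, satisfies $0\le J_k\le J$, and increases to $J$ at its continuity points. Put

$$G_k(u)=\int_0^uJ_k,\qquad\Lambda=-\int_{-k}^kG_k\{\hat F(y)\}\,dy.$$

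Given the covariates, both $\Lambda$ and $\hat\xi-\Lambda$ are coordinatewise non-decreasing in the responses.

Up to a constant and an error at most $k\int V^2$, the statistic $\Lambda$ is a weighted average of a bounded continuous function of the $Y_i$. By (A.8) and Step 2, there is a centring $\Lambda_0$, depending only on the covariates, such that $\sqrt N(\Lambda-\Lambda_0)$ is conditionally asymptotically $\mathrm N(0,\Sigma^{(k)})$. Here $\Sigma^{(k)}$ is $\Sigma_x$ with $J\{F(y)\}$ replaced by $J_k\{F(y)\}I(|y|\le k)$. Since there is no common jump, monotone convergence gives $\Sigma^{(k)}\uparrow\Sigma_x$.

Let $m_0$ be a conditional median of $\hat\xi-\Lambda$. By (F3), for either sign,

$$P_X\big\{\pm\sqrt N(\hat\xi-\Lambda_0-m_0)\ge\sqrt{\Sigma^{(k)}}\big\}\ge\tfrac12\Phi(-1)-o_p(1).$$

So $\hat\xi$ falls outside any deterministic interval of length less than $2\sqrt{\Sigma^{(k)}/N}$ with probability at least $\frac12\Phi(-1)-o(1)$. Tightness therefore bounds $\Sigma^{(k)}$ uniformly in $k$. ∎

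### A.4 Proof of Theorem 3.2

We keep the notation of A.3. We may assume $\sqrt Nh^4\le1$, since otherwise (i) is trivial. Note that $N^{-1/2}+h^2+\sqrt Nh^4\le2\sqrt N\varepsilon_n^2$.

*Step 1: a good event.* Put $S_2=\sum_iK_i^2v(X_i)$. By C4(i),

$$ES=N\{f(x)+O(h^2)\},\qquad ES_2=N\{\nu_0v(x)f(x)+O(h^2)\},$$

and both sums have variance $O(N)$. The sums $\sum_iK_iZ_i$ and $\sum_iK_iZ_i^2$ have means and variances $O(Nh^2)$.

Let $\mathcal G$ be the event that $S/ES$ and $S_2/ES_2$ lie in $[1/2,3/2]$, and that $|\sum_iw_iZ_i|+\sum_iw_iZ_i^2\le C\varepsilon_n$. For large $C$, Chebyshev's inequality gives $P(\mathcal G^c)=O(N^{-1}+h^2)$.

*Step 2: the conditional bound.* Apply Theorem 2.1 given the covariates. On $\mathcal G$ we have $\max_iw_i\le C/N$, $\sigma^2=S_2/S^2\asymp N^{-1}$ and $L\le CN^{-1/2}$. By C4(ii),

$$r^2(y)\le\frac CN\sum_iw_iF_i(y)\{1-F_i(y)\}+C\,b_0^2(y)\,\varepsilon_n^2.$$

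Hence $\max_iw_i+\sup_{\mathcal A}r\le C\varepsilon_n$ and $\int_{\mathcal A^c}\lambda(F)r^2\le C\varepsilon_n^2$. Also $\Omega^*(C\varepsilon)\le C\Omega^*(\varepsilon)$ for $C\ge1$. Theorem 2.1(ii) now gives, on $\mathcal G$,

$$\sup_z|P_X(T\le z)-\Phi(z)|\le C\sqrt N\varepsilon_n\{\varepsilon_n+\Omega^*(\varepsilon_n)\}.\tag{A.10}$$

*Step 3: removing the conditioning.* Write $T_n=\varrho T+M$, where

$$\varrho^2=N\sigma^2/\Sigma_x,\qquad M=\sqrt{N/\Sigma_x}\,(\mu-\tfrac12\nu_2h^2B_x).$$

On $\mathcal G$, the ratio $\varrho$ is bounded away from $0$ and $\infty$. Step 1 gives $E\{|\varrho-1|I(\mathcal G)\}\le C\varepsilon_n$. So replacing $\Phi\{(z-M)/\varrho\}$ by $\Phi(z-M)$ costs $O(\varepsilon_n)$ on average.

Next put

$$M_0=\frac{MS}{ES}=\frac{\sqrt{N/\Sigma_x}}{ES}\sum_iK_i\{m(X_i)-\tfrac12\nu_2h^2B_x\}.$$

Since $m(u)=-\int J(F)\{F(\cdot|u)-F\}$, conditions C2 and C3 show that the quadratic coefficient of $mf$ at $x$ is $f(x)B_x/2$. Its constant term is zero. By C4(i) and the symmetry of $K$, each summand therefore has mean $O(h^5)$. Since $|m(u)|\le C|u-x|$ on $\mathcal U$, each has variance $O(h^3)$. Thus

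$$EM_0=O(\sqrt Nh^4),\qquad\operatorname{Var}M_0=O(h^2).$$

The Cauchy–Schwarz inequality and Taylor's formula yield

$$E\{|M-M_0|I(\mathcal G)\}\le2E\{|M_0|\,|S/ES-1|\}\le CN^{-1/2},$$

$$|E\Phi(z-M_0)-\Phi(z)|\le|EM_0|+EM_0^2\le C(\sqrt Nh^4+h^2).$$

Together with (A.10), these bounds prove (i). The upper bound in (ii) follows because $\varepsilon_n\asymp N^{-1/2}$ there.

Now let $\Delta_n=\sqrt{N/\Sigma_x}\,R$ and $W_n=T_n-\Delta_n$. The same argument, with (F1) in place of (A.10), gives

$$d(W_n)\le C\sqrt N\varepsilon_n^2.\tag{A.11}$$

*Step 4: the lower bound.* Let $nh^5=O(1)$ and $\varepsilon=N^{-1/2}$. We may assume $\Omega(\varepsilon)>0$. By C4(ii), there is $\delta_0>0$ such that $F(y|u)\in[\eta/2,1-\eta/2]$ whenever $y\in\mathcal A$ and $|u-x|\le\delta_0$.

With probability tending to one, $\mathcal G$ occurs and $N\sum_{|Z_i|\le\delta_0}w_i^2\ge c$. On this event, for every $y\in\mathcal A$, the variable $V(y)$ has conditional variance at least $c\varepsilon^2$. Its absolute conditional mean is at most $C\varepsilon$, and its summands are bounded by $C\varepsilon^2$. By (F1), there is $c_0>0$ such that, for large $n$,

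$$P\{V(y)\ge2\varepsilon\}\ge c_0,\qquad P\{V(y)\le-2\varepsilon\}\ge c_0\qquad(y\in\mathcal A).$$

On the first event, $D(F,\hat F)\ge\varepsilon\{J(F)-J(F+\varepsilon)\}$. On the second, $D(F,\hat F)\ge\varepsilon\{J(F-\varepsilon)-J(F)\}$. Therefore $\sqrt NR\ge\Omega(\varepsilon)\Theta$, where

$$\Theta=\frac1{\Omega(\varepsilon)}\int_{\mathcal A}\big[\{J(F)-J(F+\varepsilon)\}I(V\ge2\varepsilon)+\{J(F-\varepsilon)-J(F)\}I(V\le-2\varepsilon)\big]\,dy.$$

We have $0\le\Theta\le1$ and $E\Theta\ge c_0$. As $\Omega$ is bounded, $\Delta_n\wedge1\ge c\,\Omega(\varepsilon)\Theta$.

By (A.11), we can fix $t$ with $P(|W_n|>t)\le c_0/2$ for large $n$. Then (A.6) and (A.11) give

$$\tfrac12c\,c_0\,\Omega(\varepsilon)\le(2t+1)(d_n+CN^{-1/2}).$$

This completes the proof of (ii).

*Step 5: part (iii).* Suppose that $\Omega(\varepsilon)=O(\varepsilon^a)$. Since $\Omega$ is bounded, $\Omega(\varepsilon)\le C\varepsilon^a$ for all $\varepsilon>0$. As $a\le1$, it follows that $\Omega^*(\varepsilon)\le C\varepsilon^a$, and (ii) gives the rate.

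Conversely, the rate and (ii) give $\Omega(N^{-1/2})\le CN^{-a/2}$ along $N=n^{1-c_1}$. Consecutive values of $N$ have ratio tending to one, and $\Omega$ is non-decreasing. So the bound extends to all small $\varepsilon$. ∎

### A.5 Proof of Theorem 3.3

For distribution functions $F_1,F_2$ with finite means, concavity places $G(F_1)-G(F_2)$ between $J(F_1)(F_1-F_2)$ and $J(F_2)(F_1-F_2)$. Also,

$$\int_s^t(F_1-F_2)\,dy=-\int(\varphi_t-\varphi_s)\,d(F_1-F_2).$$

By (A.3), it follows that

$$|\xi(F_1)-\xi(F_2)|\le2J(0)\sup_t\Big|\int\varphi_t\,d(F_1-F_2)\Big|.\tag{A.12}$$

Put $\theta=\big(-x^\top(\hat\beta-\beta_0),\,(\hat\beta-\beta_0)^\top\big)^\top$. Then $\|\theta\|=O_p(\rho_n)$ and $(X_i-x)^\top\hat\beta=Z_i+\tilde X_i^\top\theta$. For $\varphi$ in the class $\{1\}\cup\{\varphi_t:t\in\mathbb R\}$, define

$$S_\theta(\varphi)=N^{-1}\sum_iK\{(Z_i+\tilde X_i^\top\theta)/h\}\,\varphi(Y_i).$$

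With probability tending to one, $\max_i|\tilde X_i^\top\theta|\le h$. On this event, Taylor's formula gives, for all $\varphi$ in the class,

$$|S_\theta(\varphi)-S_0(\varphi)|\le\frac{\|\theta\|\,\|\Gamma(\varphi)\|}h+\frac{\|\theta\|^2\,\|\Psi\|_{\rm op}}{h^2},\tag{A.13}$$

where

$$\Gamma(\varphi)=N^{-1}\sum_iK'(Z_i/h)\,\varphi(Y_i)\tilde X_i,\qquad\Psi=N^{-1}\sum_iK^*(Z_i/h)(1+|Y_i|)\tilde X_i\tilde X_i^\top.$$

Neither $\Gamma$ nor $\Psi$ involves $\hat\beta$.

By conditional independence, $E\Gamma(\varphi)=\int K'(t)A(ht)\,dt$, where

$$A(u)=f(u)\,E(\tilde X|Z=u)\,E\{\varphi(Y)|Z=u\}.$$

Each of the three factors is bounded on $\mathcal U$ and differs from its value at $0$ by at most $C|u|$, uniformly in $\varphi$ and $n$. For the last factor this follows from C3, because $\varphi$ is 1-Lipschitz. Since $\int K'=0$, we get $\sup_\varphi\|E\Gamma(\varphi)\|\le Ch$.

Applying Lemma A.2 to each coordinate, and a variance bound when $\varphi=1$, gives

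$$E\sup_\varphi\|\Gamma(\varphi)-E\Gamma(\varphi)\|^2\le CN^{-2}n\,E\{K'(Z/h)^2(1+Y^2)\|\tilde X\|^2\}\le Cp/N.$$

Similarly, C5 gives $\|E\Psi\|_{\rm op}\le C$ and, in the Frobenius norm, $E\|\Psi-E\Psi\|_F^2\le Cp^2/N$. Thus (A.13) is, uniformly in $\varphi$,

$$O_p\Big(\rho_n+\frac{\sqrt p\,\rho_n}{h\sqrt N}+\frac{\rho_n^2}{h^2}+\frac{p\rho_n^2}{h^2\sqrt N}\Big).$$

Because $\sqrt p\,\rho_n/h\to0$, the fourth term is smaller than the second, and all four tend to zero.

Finally, $S_0(1)\to f(0)>0$ in probability and $\sup_\varphi|S_0(\varphi)|=O_p(1)$. So the same bound holds for $S_\theta(\varphi_t)/S_\theta(1)-S_0(\varphi_t)/S_0(1)$, uniformly in $t$. Inequality (A.12) gives the stated order. Under the last condition on $\rho_n$, this order is $o(N^{-1/2})$. ∎
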